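# Learning a Boundary from Centres on It: Limits and Spectral Risk of the Normalized Radial Basis Function Network

Claude

*Autonomous unpublished manuscript*

## Abstract

The normalized radial basis function network (nRBFN) of Hu, Pan and Wu places wide Gaussians on samples close to the class boundary and fits their weights by ridge regression. We ask whether centres on a boundary suffice to learn that same boundary, and find that the simplest boundaries are the difficult ones. Take $n$ noise-free samples in $\mathbb R^p$, a boundary given by a polynomial equation $P=0$, Gaussian width $\sigma$ and regularization weight $\lambda=n^{-a}$. Outside a discrete set of exponents $a$, the network approaches the least-squares fit of the labels by normalized solutions of $P(\sigma^2\nabla)^m u=0$, where $m=\lceil ap/2\rceil$. We construct a linearly separable problem on which no polynomially small $\lambda$, even one chosen by an oracle, gives vanishing test error. Under a mild lower bound on $\lambda$, nRBFN is consistent for all smooth boundaries if and only if $\lambda$ decays faster than every power of $n$. If a piece of the boundary is nowhere analytic, any power suffices. We also determine the tradeoff between fitting error and spectral risk. For hyperplanes and closed algebraic boundaries, fitting error $1+\eta$ costs spectral risk $n^{\Theta(1/\eta)}$. Doubling the basis with random samples lowers this cost to $(1/\eta)^{\Theta(1/\eta)}$, which is optimal among all bases up to the constant in the exponent.

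**Keywords:** classification, radial basis function network, basis selection, consistency, regularization, spectral risk.

## 1 Introduction

A radial basis function network is a linear combination of kernels centred at chosen points, called the basis. In classification it is tempting to choose these points near the class boundary, as a support vector machine does. The idea has been tested repeatedly, with good empirical results [2, 18].

Hu, Pan and Wu [10] built a complete classifier around it. A soft nearest-neighbour rule selects the boundary samples, and the Gaussian width is the mean distance from the samples to the basis. The weights are found by $\ell_2$-regularized least squares. They measure the danger of overfitting by a new quantity, the spectral risk, and bound it when the similarities between different classes are zero or tiny. They leave open how their basis selection relates to this theory.

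The known guarantees for such networks concern centres that are optimized, or that are drawn from the whole input distribution [16, 17, 22]. Neither applies here. As the sample grows, the selected centres collapse onto a hypersurface, while the Gaussians remain as wide as the data. That hypersurface determines both the function to be learned and the functions available for learning it.

### 1.1 Our Work

We ask which boundaries can be learned in this way, and at what spectral risk. Our starting point is that a normalized Gaussian with centre $g$ is a multiple of $e^{g\cdot x/\sigma^2}$, divided by a function common to all centres. For a polynomial $P$,

$$P(\sigma^2\nabla)\,e^{g\cdot x/\sigma^2}=P(g)\,e^{g\cdot x/\sigma^2}.\tag{1}$$

Thus the equation of the boundary becomes a differential equation for the classifier. The selected centres lie about $n^{-1/p}$ from the boundary, so the network can escape from this equation only by using large weights. Each further power of the operator costs a factor of about $n^{1/p}$.

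We obtain three groups of results.

1. **The limit.** For every algebraic boundary we identify the large-sample behaviour of the trained network (Theorem 7). For a boundary with a nowhere analytic piece, the constraint disappears (Theorem 8).
2. **Consistency.** No polynomial tuning of $\lambda$ is consistent on a certain linearly separable problem (Theorem 9). This gives a necessary and sufficient condition on $\lambda$ (Corollary 10). Curved boundaries fail as well (Theorem 11).
3. **Error and risk.** We prove matching bounds for the squared error and for the logarithm of the spectral risk (Theorem 13). Adding random centres attains the best order possible for any basis (Theorem 14). These bounds hold at the width the algorithm actually uses, where all similarities are comparable and the ideal graph condition of [10] fails.

Section 2 recalls the algorithm, and Section 3 studies its basis. Sections 4–6 prove the three groups of results. Sections 7 and 8 discuss earlier work and open questions.

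**Notations.** The samples are $A_1,\dots,A_n\in\mathbb R^p$, with $p\ge2$, and the basis is $G_1,\dots,G_r$. We put $h=n^{-1/p}$ and $b=1/(25p)$. For $w\in\mathbb R^r$, $\|w\|_*^2=\frac1r\sum_iw_i^2$, with inner product $\langle\cdot,\cdot\rangle_*$. Positive constants $c,C$, and those implicit in $\asymp$, may depend on the problem and the number of neighbours, but not on $n$ or $\lambda$. "Eventually" means almost surely for all large $n$.

## 2 nRBFN with the Boundary Basis: a Review

### 2.1 The Algorithm

Fix $k\ge1$ and $t\in(0,1]$. The soft nearest-neighbour rule of [10] gives each sample's $k$ nearest other samples positive weights summing to one. It selects the sample if the neighbours sharing its label have total weight below $t$. If a class is missed, one of its samples is added.

We call the result the *boundary basis*, and use only two properties of it. A sample whose $k$ neighbours all have the other label is selected. Unless a class is missed, every selected sample has a neighbour with the other label.

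The width $\sigma$ is the mean of the distances $|G_i-A_j|$. Define

$$\phi_i(x)=\frac{\exp(-|x-G_i|^2/2\sigma^2)}{\sum_l\exp(-|x-G_l|^2/2\sigma^2)},\qquad \tilde W_{ij}=\phi_i(A_j).$$

With $F$ the class indicator matrix, the weight matrix $X$ minimizes $\|F-X\tilde W\|_F^2+\lambda\|\tilde W\|_F^2\|X\|_F^2$. The *fitting error* and the *spectral risk* are

$$\epsilon(X)=1+\frac{\|F-X\tilde W\|_F^2}{\|X\tilde W\|_F^2},\qquad \gamma(X)=\frac{\|X\|_F^2\|\tilde W\|_F^2}{\|X\tilde W\|_F^2}.$$

### 2.2 The Data

**Definition 1 (smooth and algebraic problems).** Let $\Omega\subset\mathbb R^p$ be bounded, convex and open. The samples are independent with law $\mu$ on $\Omega$, whose density is bounded above and away from zero. The label is $y(x)=\operatorname{sign}P(x)$, where $P\in C^\infty(\mathbb R^p)$ and $\nabla P\ne0$ at every zero of $P$ in $\overline\Omega$. The boundary $\Gamma=\{P=0\}\cap\Omega$ is nonempty. We call this a *smooth problem*, and an *algebraic problem* if $P$ is a polynomial.

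In the algebraic case we discard the real irreducible factors of $P$ that have no zero in $\Omega$, adjusting the sign so that $y$ is unchanged.

Unmarked norms and inner products of functions are those of $L^2(\mu)$, and $\|\cdot\|_\infty$ is taken over $\Omega$. Write

$$L(f)=\|f-y\|^2,\qquad L_n(f)=\frac1n\sum_j\big(f(A_j)-y(A_j)\big)^2,\qquad \operatorname{err}(f)=\mu\{\operatorname{sign}f\ne y\}.$$

Note that $\operatorname{err}(f)\le L(f)$.

### 2.3 Exponential Form

For every $g$ we have $\sum_j|g-A_j|\ge\sum_{j\le n/2}|A_{2j-1}-A_{2j}|$. Hence, eventually, every basis in $\Omega$ has its width in
$$I=\big[\tfrac13\mathbb E|A_1-A_2|,\ \operatorname{diam}\Omega\big].$$
Put $e_g(x)=e^{g\cdot x/\sigma^2}$ and $d_i=e^{-|G_i|^2/2\sigma^2}$. Then

$$f_w:=\sum_iw_i\phi_i=\frac{u_w}Z,\qquad u_w=\frac1r\sum_iw_id_ie_{G_i},\qquad Z=\frac1r\sum_id_ie_{G_i}.$$

On a fixed complex neighbourhood of a closed cube containing $\Omega$, we have $c\le\operatorname{Re}Z\le|Z|\le C$. There $f_w$ is holomorphic and bounded by $C\|w\|_*$. Also $\phi_i\asymp1/r$ on $\Omega$, so $\omega:=r\|\tilde W\|_F^2/n$ lies in $[1,C]$.

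The trained network classifies by the sign of $\hat f=\hat f_\lambda=f_{\hat w}$, where $\hat w$ is the difference of the two rows of $X$. This vector minimizes

$$L_n(f_w)+\lambda\omega\|w\|_*^2.\tag{2}$$

Comparison with $w=0$ gives $L_n(\hat f)\le1$ and $\|\hat w\|_*\le\lambda^{-1/2}$.

The next lemma, proved in Appendix A, controls sampling error even for very large weights.

**Lemma 1.** *Eventually, for every basis in $\Omega$, every $\sigma\in I$ and every $w$ with $\|w\|_*\le\exp(n^{2b})$,*
$$|L_n(f_w)-L(f_w)|\le n^{-1/5}\big(1+L(f_w)\big).$$

For such $w$ and for $\lambda\ge\exp(-n^b)$, minimality in (2) therefore gives

$$L(\hat f)\le C\big(L(f_w)+\lambda\|w\|_*^2+n^{-1/5}\big).\tag{3}$$

## 3 What the Boundary Basis Can Represent

We first show that the basis fills a layer of thickness about $h$ around $\Gamma$. We then compute the weights needed to build a polynomial factor from such a layer.

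### 3.1 Location of the Basis

Near $g\in\Gamma$, write $\Gamma$ as the graph of a function $\psi$ over its tangent plane. This gives a chart
$$\Psi(z,s)=g+O\,(z,\psi(z)+s),\qquad z\in\mathbb R^{p-1},\ s\in\mathbb R,$$
with $O$ orthogonal and $y\circ\Psi=\operatorname{sign}s$. Near the origin, $\Psi$ preserves volume and distorts distances by a factor of at most two. It is analytic if $\Gamma$ is analytic near $g$.

Divide each side of $[-\delta,\delta]^{p-1}\times[-\tau,\tau]$ into $J$ equal parts. We call the images under $\Psi$ of the resulting boxes the $(\delta,\tau,J)$-*cells*.

**Lemma 2.** *For a smooth problem, the following hold eventually.*

1. *$\max_i|P(G_i)|\le h\log n$ and $n^{1/3}\le r\le Cnh\log n$.*
2. *For fixed $g\in\Gamma$ and $\kappa\in(0,\frac14]$, each $(h^\kappa,h,2\lceil h^{-\kappa}\rceil)$-cell contains at least $n^{-2\kappa}r$ basis vectors.*

*Proof.* Let $J=2\lceil h^{-\kappa}\rceil$ and consider a cell $\Psi(R\times S)$. Since $J$ is even, we may suppose $S\subset[0,h]$; the other case is symmetric. The cube $R$ has side of order $h^{2\kappa}$. It therefore contains at least $ch^{(2\kappa-1)(p-1)}$ disjoint balls of radius $15h$. Let $z_l$ be their centres.

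Let $E_l$ be the event that the image of the ball of radius $15h$ about $(z_l,0)$ contains exactly $k+1$ samples, placed as follows:

- one lies in $\Psi(\{|z-z_l|\le h\}\times S)$;
- the other $k$ lie in $\Psi(\{|z-z_l|\le h\}\times[-h,0))$.

On $E_l$, the first sample is within $6h$ of these $k$ samples and farther than $6h$ from all others. Hence it is selected.

For a Poisson process of intensity $n\mu$, the events $E_l$ are independent and each has probability at least $c/J$. By Chernoff's bound, at least
$$N=ch^{-(p-1)+\kappa(2p-1)}$$
of them occur, except with probability $e^{-cN}$. Here $N$ grows as a positive power of $n$. Conditioning the process on having $n$ points multiplies the failure probability by at most $3\sqrt n$. A union bound and the Borel–Cantelli lemma show that eventually every cell contains at least $N$ basis vectors. In particular no class is missed. Taking $\kappa$ small gives $r\ge n^{1/3}$.

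By convexity, a ball of radius $\varrho\le1$ centred in $\Omega$ has mass at least $c\varrho^p$. So, for fixed $c'>0$, the probability that some sample has fewer than $k$ others within $c'h\log n$ is at most $ne^{-c\log^2n}$. This is summable. A selected sample has a neighbour across $\Gamma$, so a small $c'$ gives $|P(G_i)|\le h\log n$.

The set $\{|P|\le h\log n\}$ has mass $O(h\log n)$, and Chernoff's bound gives $r\le Cnh\log n$. Finally,
$$N/r\ge ch^{\kappa(2p-1)}/\log n\ge h^{2p\kappa}=n^{-2\kappa}.\qquad\blacksquare$$

Fix a countable dense set $\Gamma_0\subset\Gamma$. From now on we work on the event of probability one where Lemma 1 holds, and where Lemma 2 holds for all $g\in\Gamma_0$ and all rational $\kappa$.

### 3.2 The Cost of a Polynomial Factor

Differentiating $e_g$ with respect to its centre multiplies it by a polynomial. We reproduce such derivatives from scattered centres by the norming-set method of [11].

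**Lemma 3.** *Let $\Psi$ be an analytic chart with $\Psi(0)=g\in\Omega$, and let $\sigma\in I$. There is a constant $C$ with the following property. Suppose $0<\tau\le\delta\le1/C$, $1\le m\le M$ and $J\ge4pM^2$, and suppose each $(\delta,\tau,J)$-cell contains at least $\beta r>0$ basis vectors. Then for every polynomial $Q$ of degree below $m$ there is $w$ with*
$$\|w\|_*\le\beta^{-1/2}B,\qquad\|u_w-Qe_g\|_\infty\le B\delta^{M+1},\qquad\text{where } B=C^Mm^m\tau^{1-m}\|Q\|_\infty.$$

*Proof.* For $\varphi$ analytic near $0$, define $\Lambda(\varphi)=\big[Q(\sigma^2\nabla)(\varphi\circ\Psi^{-1})\big](g)$. This functional depends only on the Taylor coefficients of order below $m$. For $\varphi_x(\zeta)=e_{\Psi(\zeta)}(x)$ it gives $\Lambda(\varphi_x)=Q(x)e_g(x)$.

The absolute values of the coefficients of a polynomial of degree $j$ sum to at most $C^j$ times its maximum on a fixed cube. Applying this to $Q$ and using Cauchy's estimates, we get $|\Lambda(\zeta^\alpha)|\le(Cm)^m\|Q\|_\infty$. Now let $\varphi$ be a polynomial of degree at most $M$, with maximum modulus $\|\varphi\|_{\rm box}$ on $[-\delta,\delta]^{p-1}\times[-\tau,\tau]$. The same coefficient bound, after rescaling, gives
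$$|\Lambda(\varphi)|\le B_0\|\varphi\|_{\rm box},\qquad B_0=C^Mm^m\tau^{1-m}\|Q\|_\infty.$$

Let $a_R(\varphi)$ be the average of $\varphi\circ\Psi^{-1}$ over the $N_R$ basis vectors in a cell $R$. By Markov's inequality, $\varphi\circ\Psi^{-1}$ oscillates on a cell by at most $(2pM^2/J)\|\varphi\|_{\rm box}$. Hence $\|\varphi\|_{\rm box}\le2\max_R|a_R(\varphi)|$. By the Hahn–Banach theorem, there are numbers $c_R$ with $\sum_R|c_R|\le2B_0$ such that $\Lambda=\sum_Rc_Ra_R$ on polynomials of degree at most $M$.

Set $w_i=rc_R/(d_iN_R)$ for $G_i\in R$, and $w_i=0$ outside the cells. Then
$$\|w\|_*^2\le C\sum_R\frac{rc_R^2}{N_R}\le\frac{CB_0^2}\beta,\qquad u_w(x)=\sum_Rc_Ra_R(\varphi_x).$$
On the box, $\varphi_x$ differs from its Taylor polynomial of degree $M$ by at most $(C\delta)^{M+1}$, uniformly in $x\in\Omega$. The functional $\Lambda$ takes the same value on both. So $\|u_w-Qe_g\|_\infty\le2B_0(C\delta)^{M+1}$. Enlarging $C$ finishes the proof. ∎

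**Proposition 4.** *Consider a smooth problem and the boundary basis.*

1. *Fix $g\in\Gamma_0$, a polynomial $Q$ of degree below $m$, and $a>2(m-1)/p$. If $m>1$, assume that $\Gamma$ is analytic near $g$. There are weights with $\|u_w-Qe_g\|_\infty\to0$ and $n^{-a}\|w\|_*^2\to0$.*
2. *Assume that $\Gamma$ is analytic near some point. Eventually, for every $1\le m\le n^{1/(24p)}$, there are weights with $L(f_w)\le C/m$ and $\|w\|_*\le n^{2m}$, where $C$ does not depend on $m$.*

*Proof.* (1) Apply Lemma 3 to the cells of Lemma 2, with a fixed $M>m/\kappa$. The error is $O(h^{1-m+\kappa M})=o(1)$, and $\|w\|_*^2=O(n^{2\kappa+2(m-1)/p})$. Take $\kappa$ small. When $m=1$, it suffices to average $e_{G_i}$ over one cell, which needs no analyticity.

(2) Choose $g\in\Gamma_0$ near which $\Gamma$ is analytic. Multiply $yZ/e_g$ by a fixed smooth cutoff that equals one on $\Omega$ and whose support contains only regular zeros of $P$. The resulting function $v$ satisfies $\int|v(x+z)-v(x)|^2dx\le C|z|$. By Jackson's theorem in $L^2$ [20], such a function is approximated on a cube by polynomials of degree below $m$ with squared error $O(1/m)$. Together with (11) in Appendix A, this gives $Q$ of degree below $m$ with

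$$L(Qe_g/Z)\le C/m,\qquad\|Q\|_\infty\le Cm^p.\tag{4}$$

Apply Lemma 3 with $\kappa=\frac14$ and $M=8m$. Then $B\le(Cm/h)^m\le h^{-2m}\le n^m$, so $\|w\|_*\le n^{m+1/4}$. The error is at most $(Cmh)^m\le1/m$. ∎

## 4 The Limit of Regularized nRBFN

### 4.1 Algebraic Case

Let $\mathcal D=P(\sigma^2\nabla)$, with transpose $\mathcal D^t=P(-\sigma^2\nabla)$. If $|P(G_i)|\le H$ for all $i$, then (1) gives

$$\|\mathcal D^mu_w\|_\infty\le CH^m\|w\|_*,\tag{5}$$

with $C$ independent of $m$. This suggests the closed subspaces
$$V_m(\sigma,Z)=\{f\in L^2(\mu):\ \mathcal D^m(Zf)=0\text{ in }\Omega\text{ as a distribution}\}.$$

The next lemma shows that the functions of Proposition 4 generate them. It is a form of Malgrange's approximation theorem [15], with real exponents restricted to $\Gamma_0$. We prove it in Appendix B.

**Lemma 5.** *Let $\sigma>0$, and let $Z$ be continuous and positive on $\overline\Omega$. The functions $Qe_g/Z$, with $g\in\Gamma_0$ and $\deg Q<m$, span a dense subspace of $V_m(\sigma,Z)$.*

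**Definition 2 (run).** A *run with exponent $a$ and limit $f$* is a subsequence of sample sizes, with regularization weights $\lambda_n\le1$, along which:

- $\log(1/\lambda_n)/\log n\to a<\infty$;
- $\sigma\to\sigma_\infty$, and $Z\to Z_\infty$ uniformly;
- $\hat f\to f$ weakly in $L^2(\mu)$.

For a run we write $V_m^\infty=V_m(\sigma_\infty,Z_\infty)$.

The $\lambda_n$ may depend on the data. By (3) with $w=0$, the norms $\|\hat f\|$ are bounded. So, by compactness, every subsequence with $n^{-a_0}\le\lambda_n\le1$ contains a run.

**Proposition 6.** *For an algebraic problem, every run satisfies:*

1. *$f\in V_m^\infty$ if $a<2m/p$;*
2. *$y-f\perp V_m^\infty$ if $a>2(m-1)/p$;*
3. *$\|f\|^2\le\limsup\|\hat f\|^2\le\langle y,f\rangle$.*

*Proof.* By (5) and Lemma 2, $\|\mathcal D^m(Z\hat f)\|_\infty\le C(h\log n)^m\lambda_n^{-1/2}$. This tends to zero if $a<2m/p$. Integrating against test functions proves assertion 1.

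The normal equations of (2) say that $L_n(\hat f-f_w)-L_n(\hat f+f_w)=4\lambda_n\omega\langle\hat w,w\rangle_*$ for every $w$. If $\|f_w\|$ is bounded and $\|w\|_*$ grows at most polynomially, Lemma 1 turns this into

$$\langle y-\hat f,f_w\rangle=\lambda_n\omega\langle\hat w,w\rangle_*+o(1).\tag{6}$$

Taking $w=\hat w$ and using weak lower semicontinuity of the norm proves assertion 3.

For assertion 2, take $w$ from Proposition 4(1), applied with an exponent slightly below $a$. Since $\lambda_n|\langle\hat w,w\rangle_*|\le\lambda_n^{1/2}\|w\|_*\to0$, the right side of (6) tends to zero. Hence $y-f$ is orthogonal to each generator of $V_m^\infty$ in Lemma 5. ∎

**Theorem 7.** *Consider an algebraic problem, and let $\lambda=n^{-a}$ with $2(m-1)/p<a<2m/p$. Let $\Pi_m$ be the orthogonal projection onto $V_m(\sigma,Z)$, for the width and normalizer computed by the algorithm. Then, almost surely,*
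$$\|\hat f-\Pi_my\|\to0.$$

*Proof.* Along any run, assertions 1 and 2 of Proposition 6 identify $f$ as the projection of $y$ onto $V_m^\infty$. Then $\langle y,f\rangle=\|f\|^2$, and assertion 3 makes the convergence strong.

Any weak limit $f'$ of $\Pi_my$ along the run also lies in $V_m^\infty$. Passing to the limit in $\langle y-\Pi_my,Qe_g/Z\rangle=0$ gives $y-f'\perp V_m^\infty$, so $f'=f$. Since $\|\Pi_my\|^2=\langle y,\Pi_my\rangle$, this convergence is strong as well. Every subsequence contains a run, and the theorem follows. ∎

For a hyperplane, the limit is polynomial regression of degree $m-1$ along each normal line. For the sphere $|x|=R$ and $m=1$, the numerator of the limit solves $\sigma^4\Delta u=R^2u$. By the maximum principle, it cannot be negative inside the sphere and positive outside.

### 4.2 Non-analytic Case and Very Small $\lambda$

There are two ways to escape from the differential equation.

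**Theorem 8.** *Consider a smooth problem, and let $\exp(-n^b)\le\lambda_n\le1$. Then $L(\hat f)\to0$ almost surely in each of the following cases.*

1. *Some nonempty relatively open part of $\Gamma$ is nowhere analytic, and $\lambda_n\le n^{-a}$ for some $a>0$.*
2. *$\log(1/\lambda_n)/\log n\to\infty$.*

*Proof.* (1) Call that part $\Gamma'$. We claim that, for any $\sigma$, the functions $e_g$ with $g\in\Gamma_0$ span a dense subspace of $L^2(\Omega)$.

Suppose $v\ne0$ is orthogonal to all of them. Then $\tilde v(\zeta)=\int_\Omega ve_\zeta\,dx$ is a nonzero entire function vanishing on $\Gamma$. Not all its derivatives vanish on $\Gamma'$. So some derivative $\partial^\alpha\tilde v$, possibly with $\alpha=0$, vanishes on $\Gamma'$ and has nonzero gradient at a point of $\Gamma'$. Near that point, $\Gamma'$ coincides with the analytic hypersurface $\partial^\alpha\tilde v=0$. This contradiction proves the claim.

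Along any subsequence on which $(\sigma,Z)$ converges, approximate $yZ_\infty$ by a finite combination of the $e_g$. Proposition 4(1) with $m=1$ reproduces this combination with vanishing penalty. Now apply (3).

(2) If $\Gamma$ is nowhere analytic, use case 1. Otherwise, Proposition 4(2) and (3) give $\limsup L(\hat f)\le C/m$ for every $m$. ∎

## 5 Classification Error

A biased least-squares fit can still have the correct sign, so inconsistency of the classifier needs a separate proof. That proof must also cover the exponents $2m/p$ omitted from Theorem 7, since model selection could choose them.

### 5.1 Linear Boundaries

Write $x'=(x_2,\dots,x_p)$, and take
$$\Omega=\{x:\ x'\in(0,1)^{p-1},\ |x_1+\theta|<1\},\qquad y=\operatorname{sign}x_1.$$

**Theorem 9.** *The following hold almost surely, for every $k$ and $t$.*

1. *Let $\theta\in(0,1)$ be constant and let $\mu$ be uniform. For every fixed $\lambda\in(0,1]$,*
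$$\liminf_n\operatorname{err}(\hat f_\lambda)\ge\frac{1-\theta}2.$$
2. *Let $\theta=x_2$, and let $\mu$ have density proportional to $1+x_2^2$. For every $a_0>0$,*
$$\liminf_n\ \inf_{n^{-a_0}\le\lambda\le1}\operatorname{err}(\hat f_\lambda)>0.$$

*Proof.* On each fibre $x'=\text{const}$, the variable $s=x_1+\theta$ is uniform on $(-1,1)$, and $y=\operatorname{sign}(s-\theta)$. Along a run the centres approach $\{x_1=0\}$, so $Z_\infty$ does not depend on $x_1$. As $\mathcal D=\sigma^2\partial_1$, the space $V_m^\infty$ consists of the functions that are polynomials in $s$ of degree below $m$ on almost every fibre.

In both cases $\mathbb Ey=-\mathbb E\theta<0$. Comparing (2) with small negative constant weights gives $\limsup L(\hat f)<1$. Hence no run has limit zero.

(1) For fixed $\lambda$ we have $a=0$, so $f$ is constant on fibres by Proposition 6. The functions $\hat f$ are uniformly bounded and holomorphic near $\overline\Omega$. Thus the convergence is uniform and $f$ is analytic. Since $f\not\equiv0$, its zero set is null, and $\operatorname{err}(\hat f)\to\operatorname{err}(f)$. The smaller class occupies the fraction $(1-\theta)/2$ of each fibre, which proves the bound.

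(2) Suppose the assertion fails. Then there is a run along which $\operatorname{err}(\hat f)\to0$. The negative part of $y\hat f$ has integral at most $\|\hat f\|\operatorname{err}(\hat f)^{1/2}$, so $yf\ge0$ almost everywhere.

Choose $m\ge0$ with $2m/p\le a<2(m+1)/p$. By Proposition 6, $f$ is a polynomial of degree at most $m$ on almost every fibre. Since $yf\ge0$, this polynomial vanishes at $s=\theta$. For $m=0$ this forces $f=0$, which we have excluded. So $m\ge1$.

Let $\ell_j$ be the Legendre polynomials. From $(2j+1)\ell_j=\ell_{j+1}'-\ell_{j-1}'$ we obtain $y=\sum_jy_j\ell_j(s)$, where
$$y_0=-\theta,\qquad y_j=\ell_{j-1}(\theta)-\ell_{j+1}(\theta)\quad(j\ge1).$$
Since $y-f\perp V_m^\infty$, there is a function $v$ with
$$f=\sum_{j<m}y_j\ell_j(s)+v(x')\ell_m(s).$$
At $s=\theta$ the sum telescopes to $-\ell_{m-1}(\theta)\ell_m(\theta)$. As $\ell_m(\theta)\ne0$ almost everywhere, $v=\ell_{m-1}(\theta)$. The variable $\theta$ has density $\frac34(1+\theta^2)$ on $(0,1)$. By parity and orthogonality,
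$$\langle y-f,f\rangle=-\frac{\mathbb E[\ell_{m-1}(\theta)\ell_{m+1}(\theta)]}{2m+1}=-\frac3{8(2m+1)}\int_{-1}^1\theta^2\ell_{m-1}(\theta)\ell_{m+1}(\theta)\,d\theta.$$
The recurrence $(2j+1)\theta\ell_j=(j+1)\ell_{j+1}+j\ell_{j-1}$ shows that the integral equals
$$\frac{2m(m+1)}{(2m-1)(2m+1)(2m+3)}>0.$$
Thus $\langle y,f\rangle<\|f\|^2$, contradicting Proposition 6(3). ∎

Part 1 covers selection of $\lambda$ from a fixed finite grid, as in [10]. For small $\theta$, the limiting error is at least nearly one half. In part 2, a correct sign would require the top-degree term to be inflated on average, whereas ridge regression can only shrink it.

Combining Theorem 8(2) with Theorem 9(2) gives the exact condition.

**Corollary 10.** *Let $\exp(-n^b)\le\lambda_n\le1$ be a deterministic sequence. Then $\operatorname{err}(\hat f)\to0$ almost surely for every smooth problem in $\mathbb R^p$ if and only if $\log(1/\lambda_n)/\log n\to\infty$.*

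By Theorem 8(1), an arbitrarily small smooth perturbation of the hyperplane, nowhere analytic on some open piece, restores consistency for every $\lambda=n^{-a}$ with $a>0$.

### 5.2 Curved Boundaries

**Definition 3 (non-characteristic condition).** Let $P$ have degree $q$, and let $P_q$ be its homogeneous part of that degree. The problem is *non-characteristic* if $P_q(\nabla P(x_0))\ne0$ for some $x_0\in\Gamma$.

Every hyperplane satisfies this condition. So does every algebraic boundary containing a closed hypersurface, because the normals of a closed hypersurface take all directions.

**Theorem 11.** *Let $\Omega$ and $P$ satisfy the non-characteristic condition, and fix $a_0>0$. Give $\mu$ a density proportional to $1$ on $\Omega_+=\Omega\cap\{P>0\}$ and to $\nu$ on $\Omega_-=\Omega\cap\{P<0\}$. For all sufficiently small $\nu>0$, almost surely,*
$$\liminf_n\ \inf_{n^{-a_0}\le\lambda\le\nu}\operatorname{err}(\hat f_\lambda)>0.$$

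*Proof.* Fix $m>a_0p/2$. The bounds of Section 2.3 on $\sigma$, $Z$ and $\omega$ can be taken uniform in $\nu\le1$.

If the assertion fails for $\nu$, some run has a limit $f_\nu\in V_m^\infty$ with $f_\nu\le0$ on $\Omega_-$. Taking $w=\mathbf 1$ in (5) gives $P(\sigma_\infty^2\nabla)Z_\infty=0$. Taking $w=\mathbf 1$ in (3) gives $L(f_\nu)\le C\nu$, so
$$\int_{\Omega_+}(f_\nu-1)^2dx\le C\nu,\qquad\int_{\Omega_-}(f_\nu+1)^2dx\le C.$$

Suppose this happens along a sequence $\nu\to0$. Pass to limits $\sigma$ and $Z$ of the widths and normalizers, and to a weak limit $f$ in $L^2(\Omega)$. Then $u=Z(f-1)$ solves $\mathcal D^mu=0$, vanishes on $\Omega_+$, and is negative on $\Omega_-$.

By Holmgren's theorem [9, Theorem 8.6.5], a distribution solution that vanishes on one side of a non-characteristic $C^1$ hypersurface vanishes near it. Hence $u=0$ near $x_0$, a contradiction. ∎

## 6 Sharp Error and Risk Bounds

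Throughout this section the problem is algebraic and non-characteristic, and constants do not depend on $m$ or $\eta$. For a given basis, define the least spectral risk at fitting error $1+\eta$:
$$\gamma_n(\eta)=\inf\{\gamma(X):\ \epsilon(X)\le1+\eta\}.$$
The infimum is over all weight matrices, so lower bounds for it apply to every training method.

### 6.1 A Lower Bound for Every Basis

Polynomials of degree below $m$ fit a jump with squared error $O(1/m)$. The solutions of $\mathcal D^mu=0$ form an infinite-dimensional space, but we show that they do no better. Approximate solutions do no better either.

**Lemma 12.** *There are $c_0,m_0>0$ with the following property. For any basis in $\Omega$ with $\max_i|P(G_i)|\le H$, any $\sigma\in I$ and any integer $m\ge m_0$,*
$$\|w\|_*\le(m/H)^m\quad\Longrightarrow\quad L(f_w)\ge c_0/m.$$

*Proof.* Write $u=u_w$. By (5), $\|\mathcal D^mu\|_\infty\le Cm^m$. We may assume $L(f_w)\le1$, so that $\int_\Omega|u|\le C$. We test $u$ and $yZ$ against functions oscillating across $\Gamma$ at a frequency $s$ of order $m$.

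*First, we normalize the operator.* Let $\xi=\nabla P(x_0)$, and write $P(x)=\xi\cdot x+R(x)$. Put $P_0=P(-i\sigma^2s\xi)$. By the non-characteristic condition, $|P_0|\ge cs^q$ for $s\ge s_0$. Define $T=\mathcal D^t/P_0$ and $E=1-T$. Taylor's formula for $P$ gives

$$e^{-is\xi\cdot x}\,E\,e^{is\xi\cdot x}=\sum_{1\le|\alpha|\le q}c_\alpha s^{-|\alpha|}\partial^\alpha,\qquad\sum_\alpha|c_\alpha|\le C_0.\tag{7}$$

The $c_\alpha$ are constant in $x$, and $C_0\ge1$ does not depend on $s\ge s_0$ or $\sigma\in I$.

Set $\delta=1/(64C_0)$. Since $\nabla R(x_0)=0$, we can choose $\varrho$ so that $\sum_j|\partial_jR|\le\delta$ on the complex polydisc of radius $2\varrho$ about $x_0$. We also require that the real ball of radius $2\varrho$ lie in $\Omega$, and that $P$ be part of a coordinate system on it.

*Second, we construct the test functions.* We use a cutoff of Ehrenpreis type. Take a fixed smooth cutoff with values in $[0,1]$, equal to one on $B(x_0,\varrho/2)$ and supported in $B(x_0,3\varrho/4)$. Convolve it with $2qm$ copies of a mollifier of radius $\varrho/(8qm)$.

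The result $\chi$ is supported in $B(x_0,\varrho)$, equals one on $B(x_0,\varrho/4)$, and has $C^2$ norm bounded independently of $m$. Placing each derivative on a different mollifier gives $|\partial^\alpha\chi|\le(C_1m)^{|\alpha|}$ for $|\alpha|\le2qm$.

Let $\varphi_s=\chi e^{isP}$ for $s\ge C_2m$. Choose $C_2$ so large that all such $s$ satisfy
$$s\ge s_0,\qquad C_1m\le\delta s,\qquad 2qm\le\delta s\varrho,\qquad|P_0|\ge16m.$$
For $1\le|\alpha|\le2qm$, Cauchy's estimate on a polydisc of radius $|\alpha|/(\delta s)$ gives $|\partial^\alpha e^{isR}|\le(e\delta s)^{|\alpha|}$ on the support of $\chi$. By Leibniz's rule, $|\partial^\alpha(\chi e^{isR})|\le(4\delta s)^{|\alpha|}$. With (7), this yields $\|E^l\varphi_s\|_\infty\le16^{-l}$ for $l\le2m$. Since $T=1-E$,
$$\|T^jE^l\varphi_s\|_\infty\le2^j16^{-l}\qquad(j+l\le2m).$$

*Third, we show that the network is almost orthogonal to $\varphi_s$.* Expand $\varphi_s=(T+E)^{2m}\varphi_s$, and separate the terms containing at least $m$ factors $T$. This gives
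$$\varphi_s=T^mv_1+v_2,\qquad\|v_1\|_\infty\le8^m,\qquad\|v_2\|_\infty\le2^{-m},$$
where $v_1,v_2$ are smooth and supported in $\operatorname{supp}\chi$. Integrating by parts,

$$\Big|\int u\varphi_s\,dx\Big|\le C\,8^m(16m)^{-m}\|\mathcal D^mu\|_\infty+C2^{-m}\le C2^{-m}.\tag{8}$$

*Fourth, we show that the target is not.* For a function $v$, define the surface integral $\Phi_v(\tau)=\int_{P=\tau}v\chi/|\nabla P|$. Then
$$\int v\varphi_s\,dx=\int\Phi_v(\tau)e^{is\tau}d\tau,\qquad\int|\Phi_v|^2d\tau\le C\|v\|^2.$$
The function $\Phi_Z$ is supported in a fixed interval, has bounded $C^2$ norm, and satisfies $\Phi_Z(0)\ge c$. Moreover $\Phi_{yZ}(\tau)=\operatorname{sign}(\tau)\Phi_Z(\tau)$. Two integrations by parts on each half-line give
$$\int yZ\varphi_s\,dx=\frac{2i\Phi_Z(0)}s+O(s^{-2}).$$
Together with (8), this shows that $|\int(u-yZ)\varphi_s\,dx|\ge c/m$ for $m\ge m_0$ and $C_2m\le s\le2C_2m$. By Plancherel's theorem in $s$,
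$$\frac cm\le\int|\Phi_{u-yZ}|^2d\tau\le C\|u-yZ\|^2\le CL(f_w).\qquad\blacksquare$$

### 6.2 The Boundary Basis

We first relate $\epsilon$ and $\gamma$ to $w$. Suppose $\epsilon(X)\le1+\eta\le\frac54$. Since $\|F\|_F^2=n$, the triangle inequality gives $\|X\tilde W\|_F^2\le4n$. The difference $w$ of the two rows of $X$ satisfies $nL_n(f_w)\le2\|F-X\tilde W\|_F^2$ and $r\|w\|_*^2\le2\|X\|_F^2$. Hence

$$L_n(f_w)\le8\eta,\qquad\gamma(X)\ge\|w\|_*^2/8.\tag{9}$$

Conversely, given $w$, the matrix $X$ with rows $(\mathbf 1\pm w)/2$ has $\|X\tilde W\|_F^2\ge n/2$. Hence

$$\epsilon(X)\le1+L_n(f_w),\qquad\gamma(X)\le\omega(1+\|w\|_*^2).\tag{10}$$

**Theorem 13.** *There is $\eta_0>0$ such that the boundary basis eventually satisfies*
$$\log\gamma_n(\eta)\asymp\frac{\log n}\eta\qquad\text{for all }n^{-b}\le\eta\le\eta_0,$$
$$L(\hat f_\lambda)\asymp\min\Big\{1,\frac{\log n}{\log(1/\lambda)}\Big\}\qquad\text{for all }\exp(-n^b)\le\lambda<1.$$

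*Proof.* By Lemma 2 we may take $H=h\log n$, so that $\log(1/H)\asymp\log n$.

Let $\epsilon(X)\le1+\eta$, and put $m=\lfloor c_0/(20\eta)\rfloor$. This is at least $m_0$ when $\eta_0$ is small. Suppose $\|w\|_*\le(m/H)^m$. Then Lemma 1 applies, and with (9) it gives $L(f_w)\le18\eta<c_0/m$. This contradicts Lemma 12. Therefore $\gamma(X)\ge\frac18(m/H)^{2m}$.

For the upper bound, use Proposition 4(2) with $m=\lceil C'/\eta\rceil$ and $C'$ large. Lemma 1 gives $L_n(f_w)\le\eta$, and (10) gives $\gamma_n(\eta)\le Cn^{4m}$.

For the trained network, put $a=\log(1/\lambda)/\log n$. Then $\|\hat w\|_*\le n^{a/2}\le(m/H)^m$ for some $m\ge m_0$ with $m\le C(1+a)$. Lemma 12 gives $L(\hat f)\ge c/(1+a)$.

If $a\ge5$, use Proposition 4(2) with $m=\lfloor a/5\rfloor$. Then $\lambda\|w\|_*^2\le n^{-m}\le1/m$, and (3) gives $L(\hat f)\le C/a$. If $a<5$, use (3) with $w=0$. ∎

At a fixed small fitting error, more data therefore force a larger spectral risk, although the problem itself is unchanged.

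The non-characteristic condition cannot be dropped. Take $P=x_1x_2$ on the disc of radius $1.2$ about $(1,1)$. There $\mathcal Dy=0$, and Leibniz's rule gives $\mathcal D^m(yQ)=0$ whenever $\deg Q<m$. Taking for $Q$ a Taylor polynomial of $Z$ shows that $y$ is within $C^m/m!$ of $V_m(\sigma,Z)$. By Theorem 7, the lower bound on $L(\hat f_\lambda)$ then fails.

### 6.3 A Mixed Basis

If the boundary basis has $N$ vectors, append the first $N$ samples, keeping any repetitions. We call the result the *mixed basis*. The rest of the algorithm is unchanged.

**Theorem 14.** *There are $\eta_0,\lambda_0>0$ such that the mixed basis eventually satisfies*
$$\log\gamma_n(\eta)\asymp\frac{\log(1/\eta)}\eta\qquad\text{for all }n^{-b}\le\eta\le\eta_0,$$
$$L(\hat f_\lambda)\asymp\frac{\log\log(1/\lambda)}{\log(1/\lambda)}\qquad\text{for all }\exp(-n^b)\le\lambda\le\lambda_0.$$
*Both lower bounds hold for every basis in $\Omega$.*

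*Proof.* Put $\ell=\log(1/\lambda)$. For the lower bounds, repeat the previous proof with $H=\max_{\overline\Omega}|P|$. The bound $\gamma(X)\ge\frac18(m/H)^{2m}$ with $m\asymp1/\eta$ gives the first. For the second, $\lambda^{-1/2}\le(m/H)^m$ holds with $m=\lceil\ell/\log\ell\rceil$ once $\lambda_0$ is small.

For the upper bounds, fix $g\in\Omega$ and take $\Psi(\zeta)=g+\zeta$. For $m$ above a constant $m_1$, set
$$\delta=\tau=m^{-2},\qquad M=2m,\qquad J=16pm^2.$$
Each cell has mass of order $m^{-4p}$. By Chernoff's bound and the Borel–Cantelli lemma, almost surely, for all large $N$ and all $m_1\le m\le N^{1/(8p)}$, every cell contains at least $cNm^{-4p}$ of the first $N$ samples. This holds simultaneously for all large $N$, so it applies to the random size $N\ge n^{1/3}$.

Apply Lemma 3 to the polynomial in (4), with $\beta=cm^{-4p}$. Now $B\le(Cm^3)^m$, and the error is at most $(C/m)^m$. After enlarging $m_1$, we obtain weights with
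$$L(f_w)\le C/m,\qquad\|w\|_*\le m^{4m}\qquad(m_1\le m\le n^{1/(24p)}).$$
Taking $m=\lceil C'/\eta\rceil$ and using Lemma 1 and (10) bounds $\gamma_n(\eta)$. Taking $m=\lfloor\ell/(9\log\ell)\rfloor$ gives $\lambda m^{8m}\le\lambda^{1/9}\le1/m$, and (3) bounds $L(\hat f)$. ∎

In particular, the mixed basis is consistent for every $\lambda=n^{-a}$, $a>0$, on all the problems of Theorems 9 and 11.

## 7 Related Work

Our results touch basis selection, flat limits and approximation theory.

1. **Basis selection.** Boundary centres were studied empirically in [10, 18], and supervised Nyström landmarks in [2]. A recent network of Gerber and Lloyd [7] uses nearest neighbours to place centres where the target varies fastest. It also learns the widths, so our theorems do not cover it. Convergence results exist for optimized networks and kernel regression [22], for sampled or clustered centres [16], and for uniform or leverage-score Nyström sampling [17]. We know of no earlier consistency analysis for centres selected at the boundary.

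2. **Data pruning.** Ayed and Hayou [3] show that score-based pruning can be inconsistent, and repair it by adding random samples. The mixed basis follows the same idea. Their failure comes from changing the training distribution. Here every sample stays in the loss, and the failure lies in the function space.

3. **Flat limits.** When all centres collapse to a point relative to the width, kernel methods become polynomial methods [5, 6]. Barthelmé, Amblard, Tremblay and Usevich [4] show that the scaling of the regularization then selects the degree. This is the closest precedent for Theorem 7. Their design is a fixed finite set. Ours is a growing, label-dependent set that collapses onto a hypersurface, and each limit space is infinite-dimensional.

4. **Centres on algebraic sets.** It is known that such centres can fail to generate all functions. See Agranovsky and Quinto [1] for radial functions, and Karvonen and Oates [13] for Gaussian interpolation. The link between exponentials on a variety and differential equations is classical [15], and is used deliberately in [12] to build Gaussian process priors. These works concern centres exactly on the set. We quantify escape through a thin layer when that set is also the boundary to be learned.

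5. **Approximation rates.** Logarithmic approximation rates for analytic kernels of fixed width go back to Smale and Zhou [19]. Kounchev [14] proved a Jackson theorem for polyharmonic functions of increasing order. Lemma 12 gives a sharp lower bound at a jump, for powers of any operator that is non-characteristic there. Its cutoffs come from the theory of analytic regularity [9].

## 8 Future Work

Concerning practice, our results are asymptotic and we report no experiments. The first transition occurs when $n^{-2/p}$ is comparable to $\lambda$. For large $p$, or for $\lambda=10^{-13}$, this requires enormous samples, so there is no conflict with the benchmarks of [10]. We have treated two classes without label noise. Noise creates centres away from the boundary, and it would be useful to know how much of it has the effect of the mixed basis.

Concerning theory, three questions remain.

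1. What happens, for polynomially small $\lambda$, on analytic boundaries that are not algebraic?
2. What is the exact limit at the exponents $2m/p$? Proposition 6 constrains it but does not identify it.
3. Can one density serve for all $a_0$ in Theorem 11, as it does in Theorem 9?

## Appendix A: Uniform Convergence of the Squared Error

Markov's inequality on a convex body [21] states that $\|\nabla Q\|_\infty\le CD^2\|Q\|_\infty$ for polynomials of degree at most $D$, where $D\ge1$. So $|Q|\ge\frac12\|Q\|_\infty$ on a set of mass at least $cD^{-2p}$. This gives

$$\|Q\|_\infty\le CD^p\|Q\|.\tag{11}$$

*Proof of Lemma 1.* Let $D=\lfloor n^{1/(12p)}\rfloor$. Let $Q_1,\dots,Q_N$ be an orthonormal basis of the polynomials of degree at most $D$, so that $N\le CD^p$.

By (11), Hoeffding's inequality and the Borel–Cantelli lemma, eventually the empirical means of all $Q_iQ_j$ and $Q_iy$ are within $CD^{2p}n^{-1/2}\log n$ of their expectations. Expanding the square, every $Q$ of degree at most $D$ then satisfies
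$$|L_n(Q)-L(Q)|\le CD^{3p}n^{-1/2}(\log n)(1+\|Q\|^2)\le Cn^{-1/4}(\log n)(1+L(Q)).$$

The function $f_w$ is holomorphic and bounded by $C\|w\|_*$ on a fixed neighbourhood of a cube containing $\Omega$. Truncating its Chebyshev expansion gives $Q$ of degree at most $D$ with $\|f_w-Q\|_\infty\le C\|w\|_*e^{-cD}$. This is at most $1/n$ for large $n$, because $2b<1/(12p)$. Replacing $Q$ by $f_w$ changes both losses by $O((1+L(Q))/n)$, and the lemma follows. ∎

## Appendix B: Density of the Exponential Solutions

We use two classical facts about a nonzero constant-coefficient operator $S$.

- **Division** [9, Theorem 7.3.2]. Suppose $v$ is a compactly supported distribution whose Fourier–Laplace transform, divided by the symbol of $S$, is entire. Then $v=SU$ for a distribution $U$ supported in the convex hull of $\operatorname{supp}v$.
- **Hörmander's inequality** [8]. Let $S^{(\alpha)}$ be obtained by differentiating the symbol of $S$. Then $\|S^{(\alpha)}\varphi\|_{L^2}\le C\|S\varphi\|_{L^2}$ for all test functions $\varphi$ supported in a fixed bounded set.

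*Proof of Lemma 5.* We may take $Z=1$ and use Lebesgue measure. Since $Qe_g=Q(\sigma^2\nabla_g)e_g$,
$$\mathcal D^m(Qe_g)=Q(\sigma^2\nabla_g)\big[P(g)^me_g\big]=0\qquad(g\in\Gamma,\ \deg Q<m).$$
It remains to show that any $v\in L^2(\Omega)$ orthogonal to these functions, for $g\in\Gamma_0$, is orthogonal to every $L^2$ solution.

The entire function $\tilde v(\zeta)=\int_\Omega ve_\zeta\,dx$ vanishes to order $m$ on $\Gamma_0$, hence on $\Gamma$. By our convention, each complex irreducible factor of $P$ vanishes somewhere on $\Gamma$. Since $\nabla P\ne0$ there, the factor is simple.

Near such a point, complete $P$ to real-analytic coordinates and extend them holomorphically. The derivatives of $\tilde v$ of order below $m$ vanish on the real part of $\{P=0\}$, hence on an open piece of the complex zero set. The regular part of an irreducible variety is connected, so they vanish on the whole zero set of that factor. Thus $\tilde v/P^m$ is holomorphic outside the singular set of $\{P=0\}$. That set has codimension at least two, so $\tilde v/P^m$ is entire.

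Extend $v$ by zero and let $S=(\mathcal D^t)^m$. By division, $v=SU$ with $\operatorname{supp}U\subset\overline\Omega$. Applying Hörmander's inequality to mollifications of $U$ shows that every $S^{(\alpha)}U$ lies in $L^2$. By Leibniz's rule, $S(\chi U)\in L^2$ for every smooth cutoff $\chi$.

Fix a ball $B(x^*,\varrho)\subset\Omega$. Take a finite partition of unity $(\chi_j)$ near $\overline\Omega$, with $\chi_j$ supported in a ball $B(x_j,\varrho)$. By convexity, translation by $\tau(x^*-x_j)$, for $0<\tau<1$, moves the support of $\chi_jU$ into $\Omega$.

Translation and mollification commute with $S$ and converge in $L^2$. Therefore $v=\sum_jS(\chi_jU)$ is an $L^2$ limit of functions $S\varphi$ with $\varphi\in C_c^\infty(\Omega)$. Each of these is orthogonal to every solution of $\mathcal D^mu=0$. ∎
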